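# Measurements vs. Octaves: Sharp and Nearly Sharp Constants for Randomized Compressed Sensing of $\ell_p$ Balls

Claude

*Autonomous unpublished manuscript*

***Abstract*— Channel capacity puts a price in bits on a noisy linear measurement, but gives no limit when measurements are exact. We show that on self-similar compressible signals an exact measurement resolves at most one bit per octave of coefficient amplitude. We apply this to the unit $\ell_p$ ball in $\mathbb R^n$, sensed by $m$ nonadaptive noiseless measurements with $\ln n\ll m\ll n$. The matrix is random, and each fixed signal must be recovered with probability tending to one. For $0<p\le2$ and $m=n^{o(1)}$, the least $\ell_\infty$ error over all matrices and decoders is asymptotic to $\frac12(p\ln n/m)^{1/p}$. For $0<p<2$ we determine the least $\ell_2$ error asymptotically within a factor $1.24$, and find its exact constant over a class of Gaussian mixture ensembles. For $p=1$, Cauchy scaling of the columns saves a factor $\pi^2$ in measurements over $\ell_1$ minimization with an i.i.d. Gaussian matrix, and no scheme saves more than $4\pi$. Polynomial-time decoders attain all our upper bounds.**

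## I. Introduction

A basic question of Compressed Sensing (CS) is how accurately a signal $\mathbf x\in\mathbb R^n$ with $\|\mathbf x\|_p\le1$ can be recovered from $m$ linear measurements $\mathbf{\Phi x}$. For $p\le1$ the squared $\ell_2$ error can be made of order $(\ln(n/m)/m)^{2/p-1}$ [2, 3]. This order is optimal when one matrix must serve all signals [4]. When the matrix is random and the guarantee is for each fixed signal, sketches attain $\ell_\infty$ error of order $(\ln n/m)^{1/p}$ [5, 6, 7]. Lower bounds for such randomized schemes appear in [7, 8, 9, 10].

To our knowledge, leading constants have been available only for particular schemes. The closest result is due to Donoho, Johnstone, Maleki and Montanari [11]. For $p\le1$ they show that $\ell_1$ minimization with an i.i.d. Gaussian matrix has worst-case squared error asymptotic to
$$\left(\frac{2\ln(n/m)}{m}\right)^{2/p-1},\tag{1}$$
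when first $n\to\infty$ and then $m/n\to0$. This leaves open what the best matrix and decoder can do.

Sarvotham, Baron and Baraniuk [1] bounded all matrices at once by treating each measurement as one use of a Gaussian channel, and they asked for tight converse and achievable bounds. Their argument needs Gaussian noise. Price and Woodruff [9] let a Gaussian signal tail play that role, and point out the difficulty of carrying the method over to $\ell_1$. Indeed, for $p<2$ a dense Gaussian vector in the unit $\ell_p$ ball has negligible energy.

In this paper the small coefficients supply the noise, and scale invariance replaces the capacity formula. For the $\ell_1$ ball and $\ln n\ll m\ll n$, the least $\ell_2$ error $e_2$ of any randomized scheme obeys
$$\frac1{2\pi}\cdot\frac{\ln(n/m)}m\ \lesssim\ e_2^2\ \lesssim\ \frac2{\pi^2}\cdot\frac{\ln(n/m)}m ,$$
where $\lesssim$ hides only a factor $1+o(1)$. The upper constant is exact over Gaussian mixture ensembles, which include power allocation and spatial coupling. We do not close the remaining gap for arbitrary matrices. For the $\ell_\infty$ error with $m=n^{o(1)}$, our two bounds agree for arbitrary matrices.

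Several ingredients come from earlier work. Geometrically layered signals are the hard instances of [7, 8], where they give bounds up to constant factors. Entropy growth across scales underlies the use of information dimension in CS [12]. Heavy-tailed rescaling of coordinates is precision sampling [13], and unequal column powers drive the successive decoder of Joseph and Barron [14]. Guo and Davies [15] observed that inhomogeneous matrices can improve message passing for compressible sources. Our decoder is iterative hard thresholding [16] with a decreasing threshold.

Section II fixes the model. Section III states the results and proves the lower bounds, and Section IV evaluates them. Section V constructs the schemes, and Section VI concludes.

## II. Set up

### A. Notation and preliminaries

Logarithms are natural. Throughout, $p$ is fixed, $n\to\infty$, $m/\ln n\to\infty$ and $m/n\to0$. We put
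$$\kappa=p/2,\qquad L=\ln(n/m),\qquad M=\frac m{2L},$$
so that $L\to\infty$ and $M\to\infty$.

Each proof fixes a small $\eta>0$, on which the terms $O(\cdot)$ and $o(\cdot)$ may depend. We write $o_\eta(1)$ for a quantity that vanishes when first $n\to\infty$ and then $\eta\to0$. "With high probability" (w.h.p.) means with probability tending to one.

### B. Measurement and reconstruction

A *scheme* consists of a random $m\times n$ matrix $\mathbf\Phi$, independent of the signal, and a measurable decoder that maps $(\mathbf\Phi,\mathbf{\Phi x})$ to an estimate $\widehat{\mathbf x}$. The decoder may be randomized. The lower bounds assume nothing about its complexity or stability.

A *Gaussian mixture ensemble* has i.i.d. columns. Each column draws a label $t$ with probability $\rho_t$ and is then $\mathcal N(0,\Sigma_t)$. The covariances are arbitrary, $\min_t\rho_t\ge e^{-o(L)}$, and the decoder sees the labels. This covers finitely many power levels, block designs, and spatially coupled matrices [17] with a fixed base matrix, when columns are assigned to blocks independently at random.

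### C. Reconstruction quality

A sequence $\varepsilon_n$ is *achievable in $\ell_q$* if some sequence of schemes satisfies
$$\sup_{\|\mathbf x\|_p\le1}\Pr\big(\|\widehat{\mathbf x}-\mathbf x\|_q>\varepsilon_n\big)\to0 .$$
We write $e_q\gtrsim E_n$ if every achievable sequence has $\liminf\varepsilon_n/E_n\ge1$. We write $e_q\lesssim E_n$ if $(1+\eta)E_n$ is achievable for every $\eta>0$, and $e_q\sim E_n$ if both hold.

The *detection threshold* $a^*$ is defined in the same way for a different task. An amplitude $a$ is achievable if the decoder outputs at most $m$ indices that w.h.p. include every $i$ with $|x_i|\ge a$.

## III. Lower bounds on reconstruction error

### A. Approach

Consider a signal with the same number of spikes in every octave of amplitude, down to zero. Deleting its top octave has the same effect in distribution as halving the signal. Halving lowers the entropy of $m$ measurements by $m$ bits. Hence the measurements hold at most $m$ bits about the top octave, whatever the matrix.

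Locating one spike takes about $L$ nats, so few spikes per octave can be located. We then choose the number of spikes in each octave to make the missed ones as costly as the $\ell_p$ budget permits.

### B. Main results

*Theorem 1:* Let $0<p\le2$. Then $a^*\gtrsim(pL/m)^{1/p}$ and $e_\infty\gtrsim\frac12(pL/m)^{1/p}$. If also $m=n^{o(1)}$, then
$$a^*\sim\left(\frac{p\ln n}m\right)^{1/p},\qquad e_\infty\sim\frac12\left(\frac{p\ln n}m\right)^{1/p}.$$

*Theorem 2:* Let $0<p<2$ and
$$K_p=\frac p{2-p}\left(\frac{\sin(\pi p/2)}\pi\right)^{2/p}.$$
Then
$$\Gamma\!\left(2-\tfrac p2\right)^{2/p}K_p\left(\frac{2L}m\right)^{2/p-1}\lesssim\ e_2^2\ \lesssim\ K_p\left(\frac{2L}m\right)^{2/p-1}.$$

*Theorem 3:* Let $0<p<2$. If matrices are restricted to Gaussian mixture ensembles and decoders are unrestricted, then $e_2^2\sim K_p(2L/m)^{2/p-1}$.

Section V attains each upper bound with a Gaussian mixture ensemble and $O(mn\log m)$ arithmetic operations. The lower bounds in Theorems 1 and 2 hold even for nonnegative signals.

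### C. Proof of the lower bounds in Theorems 1 and 2

*1) Capacity of one level:* Fix $s,u_0>0$ and energy levels $u_\ell=u_0e^{-s\ell}$ for $\ell\ge0$. Let $n_\ell$ be a bounded nondecreasing sequence of positive integers. Put $n_{-1}=0$ and $d_\ell=n_\ell-n_{\ell-1}$.

Take a family of *spikes* $j$, of which $n_\ell$ have amplitude $a_j=\sqrt{u_\ell}$. Spike $j$ carries a square-integrable vector $\xi_j$ in a space of dimension at most $m$, and side information $C_j$. The pairs $(\xi_j,C_j)$ are i.i.d., and $C=(C_j)_j$. With an independent nondegenerate Gaussian vector $\mathbf Z$, let
$$\mathbf U=\sum_ja_j\xi_j,\qquad \mathbf N=\mathbf U+\mathbf Z .$$
One further independent pair $(\xi,C_*)$, called a *probe*, defines
$$J(u)=I(\xi;\mathbf N+\sqrt u\,\xi\mid C,C_*).$$

*Lemma 1:* $\ \sum_\ell d_\ell J(u_\ell)\le ms/2=sML$.

*Proof:* Let $T$ be a set containing $d_\ell$ spikes of each level $\ell$. The other spikes, with their side information, form a copy of $e^{-s/2}\mathbf U$. Put $F(\tau)=I(\mathbf U;\mathbf U+\tau\mathbf Z\mid C)$. By the chain rule,
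$$F(\tau)-F(e^{s/2}\tau)=I(\xi_T;\mathbf U+\tau\mathbf Z\mid C).$$
The right side is nonincreasing in $\tau$. Sum over $\tau=e^{-ks/2}$ for $0\le k<K$ and apply the Gaussian bound on entropy:
$$K\,I(\xi_T;\mathbf N\mid C)\le F(e^{-(K-1)s/2})\le Kms/2+\text{const},$$
where the constant does not depend on $K$. Letting $K\to\infty$ gives $I(\xi_T;\mathbf N\mid C)\le ms/2$.

The $\xi_j$ are independent given $C$, so $I(\xi_T;\mathbf N\mid C)\ge\sum_{j\in T}I(\xi_j;\mathbf N\mid C)$. Adding a probe of amplitude $a_j$ to $\mathbf N$ can only lower the $j$th term, and by symmetry turns it into $J(a_j^2)$. $\square$

*2) A hard signal:* Let $D$ be a positive, smooth, nonincreasing function on $[0,u_0]$, and set $n_\ell=\lceil sMD(u_\ell)\rceil$. The step $s$ is taken sufficiently small in terms of $\eta$, $u_0$ and $D$. Call level $\ell$ *visible* if $u_\ell\ge\eta$. Add one probe at each visible level, and write $\sum'$ for a sum over these finitely many levels.

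Place all spikes, including the probes, at independent uniform coordinates $\omega_j$. Let $X_i$ be the total amplitude at coordinate $i$.

For $r\le1$ we have $\|\mathbf X\|_r^r\le\sum_ja_j^r$. For $1<r\le2$, the identity $\|\mathbf X\|_r^r=\sum_ja_jX_{\omega_j}^{r-1}$ and concavity show that $\|\mathbf X\|_r^r-\sum_ja_j^r$ is nonnegative, with mean at most $(\sum a_j)(\sum a_j/n)^{r-1}=o(M)$. Hence w.h.p.
$$\|\mathbf X\|_2^2=O(M),\qquad\|\mathbf X\|_p^p\le R^p:=M\Big(\int_0^{u_0}u^{\kappa-1}D(u)\,du+\eta\Big).\tag{2}$$

Run a given scheme on $\mathbf X/R$ and multiply its output by $R$. Let $S$ index the $m$ largest magnitudes in $\widehat{\mathbf X}$. For the detection task, let $S$ be the output list. Let $\alpha_\ell$ be the probability that a given spike of level $\ell$ lies in $S$.

Condition on $\mathbf\Phi$. Apply Lemma 1 with $\xi_j$ equal to column $\omega_j$ and no side information. By lower semicontinuity of mutual information, the lemma also holds with $\mathbf Z=0$. A list of $m$ indices that contains a uniform index with probability $\alpha$ carries at least $\alpha L-\ln2$ nats about it. Applying this to each probe and averaging over $\mathbf\Phi$ gives
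$$\sum\nolimits'd_\ell\,\alpha_\ell\le sM+o(M).\tag{3}$$

*3) The bounds of Theorem 1:* Take $u_0=1$ and $D\equiv c>1$. Then (3) gives $\alpha_0\le1/c+o(1)$. So amplitude $1/R$ is not detectable along any subsequence.

Suppose next that $\|\widehat{\mathbf X}-\mathbf X\|_\infty\le(1-\eta)/2$. Each spike of level $0$ then has $|\widehat X_i|\ge(1+\eta)/2$. Any coordinate with so large an estimate has $X_i\ge\eta$, and by (2) there are only $O(M)=o(m)$ of those. Thus $S$ contains all spikes of level $0$, which cannot happen w.h.p.

Since $R^p=(c/\kappa+\eta)M$, letting $c\to1$ and $\eta\to0$ proves both lower bounds.

*4) The bound of Theorem 2:* Let $\varepsilon$ be achievable in $\ell_2$. We may assume $\varepsilon^2R^2=O(M)$. Then w.h.p. $\|\widehat{\mathbf X}\|_2^2=O(M)$, so $|\widehat X_i|=O(\sqrt{M/m})=o(1)$ outside $S$. Also, w.h.p. only $o(M)$ visible spikes share a coordinate with another visible spike. The total visible energy is $O(M)$, so taking expectations gives
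$$\varepsilon^2R^2\ge\sum\nolimits'n_\ell u_\ell(1-\alpha_\ell)-o(M).\tag{4}$$

Take $u_0=1/\eta$ and $D(u)=ce^{-u}$. On visible levels $d_\ell\ge(1-\eta)s\,n_\ell u_\ell-O(1)$. Thus (3) yields $\sum'n_\ell u_\ell\alpha_\ell\le(1+o_\eta(1))M$. Since $\sum'n_\ell u_\ell=(c+o_\eta(1))M$, we obtain
$$\varepsilon^2R^2\ge(c-1-o_\eta(1))M,\qquad R^p\le(c\gamma+\eta)M,\tag{5}$$
with $\gamma=\Gamma(\kappa)$. Choosing $c=1/(1-\kappa)$ in (5) gives
$$e_2^2\gtrsim\frac\kappa{1-\kappa}\left(\frac{1-\kappa}\gamma\right)^{1/\kappa}M^{1-1/\kappa}.\tag{6}$$
This is the stated bound, because $\Gamma(\kappa)\Gamma(2-\kappa)=(1-\kappa)\pi/\sin\pi\kappa$. $\square$

### D. Proof of the lower bound in Theorem 3

Inequality (3) charges nothing for a spike that is missed. With Gaussian columns, a missed spike also consumes capacity, in proportion to its energy.

*1) Reduction to independent codebooks:* We realize the spike family differently. Call a spike *deep* if $a_j<e^{-L}$, and leave the deep spikes out of the signal. The other $O(m)$ spikes receive disjoint, randomly assigned sections of $B=\lceil e^{(1-\eta)L}\rceil$ coordinates. Each spike is placed uniformly in its section.

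Another $\lceil me^{\kappa L}\rceil$ coordinates receive i.i.d. $\mathcal N(0,e^{-2L})$ values, which we call the *floor*. In total $o(n)$ coordinates are used. W.h.p. the floor adds $o(M)$ to $\|\mathbf X\|_p^p$ and to $\|\mathbf X\|_2^2$, so (2) and (4) remain valid.

Let $\mathbf\Psi$ consist of the floor columns. W.h.p. every label occurs among them at least $me^{\kappa L/2}$ times, and $\mathbf{\Psi\Psi}^T\succeq m\Sigma_t$ for every $t$. Condition on such a $\mathbf\Psi$. The floor contributes $\mathcal N(0,\Lambda)$ to the measurements, where $\Lambda=e^{-2L}\mathbf{\Psi\Psi}^T$. All columns lie in the range of $\Lambda$, and we work in that space.

In Lemma 1, take $\mathbf Z\sim\mathcal N(0,\Lambda/2)$. Let $C_j$ consist of the columns of section $j$, their labels, and the label of the chosen column $\xi_j$. Deep spikes receive fictitious independent sections.

Given the labels of their chosen columns, the deep spikes sum to a centered Gaussian vector with covariance at most $O(M/m)\Lambda\preceq\Lambda/2$. An observer who knows $C$ can therefore add Gaussian noise that completes this sum and $\mathbf Z$ to $\mathcal N(0,\Lambda)$. From $\mathbf N$ and the probes, this observer can simulate the actual measurements and hence the list $S$.

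*2) Information density of a Gaussian probe:* Condition on $C$ and on the label of the probe's column $\xi$. Then $\xi$ is a centered Gaussian vector independent of $\mathbf N$. Let $g_u$ be the density of $\mathbf N+\sqrt u\,\xi$, and put
$$\imath_u=\ln\frac{g_0(\mathbf N)}{g_u(\mathbf N+\sqrt u\,\xi)},\qquad L'=(1-3\eta)L .$$
Let $B'$ count the columns of the probe's section that share its label. W.h.p. $B'\ge e^{(1-2\eta)L}$. Jensen's inequality over the other columns gives
$$J(u)\ge-E\ln\big(1/B'+e^{-\imath_u}\big)\ge E\min(\imath_u,L')-o(L).\tag{7}$$

By symmetry, $S$ meets the section of a visible probe in $O(L)$ indices on average, and so in at most $L^2$ indices w.h.p. The true law has density $e^{\imath_u}$ relative to the law in which the output is independent of the probe's section and position, given $C$ and the label. Under the latter law, $L^2$ indices contain the position with probability at most $L^2/B'$. Since $L^2e^{L'-(1-2\eta)L}\to0$,
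$$\alpha_\ell\le\Pr(\imath_{u_\ell}\ge L')+o(1).\tag{8}$$

*Lemma 2:* Fix $u,v>0$ and $\zeta\in(0,1)$, and put $b=(1-\zeta)\min(1,v/u)L'$. Let $A_u$ be the event $\{\Pr(\imath_u\ge L'\mid\mathbf N)\ge\zeta\}$. For all large $L$, uniformly in the conditioning,
$$\Pr(A_u,\ \imath_v<b)\le2\zeta .$$

*Proof:* It suffices to show that $A=A_u\cap\{\Pr(\imath_v<b\mid\mathbf N)\ge\zeta\}$ has probability below $\zeta$. Suppose it does not, and condition on $A$. This event depends only on $\mathbf N$, so $\xi$ remains Gaussian and independent.

Let $g_r^A$ and $\imath^A_r$ be the new densities and information densities, and put
$$G(r)=E\,\imath^A_r=h(\mathbf N+\sqrt r\,\xi)-h(\mathbf N).$$
This is finite because $\mathbf N$ has a bounded density and a finite second moment. An increment $G(r+r')-G(r)$ is the information about an independent Gaussian summand, so it is nonnegative and nonincreasing in $r$. Hence $G$ is nondecreasing and concave, and
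$$G(v)\ge\min(1,v/u)\,G(u).\tag{9}$$
The Gaussian Poincaré inequality in $\xi$, followed by de Bruijn's identity, gives
$$E\operatorname{Var}(\imath^A_r\mid\mathbf N)\le2rG'(r)\le2G(r).$$
Moreover, $\imath^A_r-\imath_r=\ln\big(g_r/(\Pr(A)g^A_r)\big)$ is nonnegative and has mean at most $\ln(1/\zeta)$.

Given any value of $\mathbf N$ in $A$, each of the events $\{\imath_u\ge L'\}$ and $\{\imath_v<b\}$ has probability at least $\zeta$. Averaging over these events yields
$$G(u)\ge L'-\frac{\sqrt{2G(u)}}\zeta,\qquad G(v)\le b+\frac{\ln(1/\zeta)+\sqrt{2G(v)}}\zeta .$$
So $G(u)\ge L'-O(\sqrt L)$ and $G(v)\le b+O(\sqrt L)$, which contradicts (9). $\square$

*3) Computing the error bound:* Let $\theta$ be the least visible energy $u$ for which $A_u$ occurs, or $\infty$ if there is none. Choose $\zeta=\eta/K$, where $K$ is the number of visible levels. The negative part of $\imath_u$ has mean at most one, since $Ee^{-\imath_u}\le1$. Therefore (7), (8) and Lemma 2 give, on every visible level,
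$$\alpha_\ell\le\Pr(\theta\le u_\ell)+o_\eta(1),\qquad J(u_\ell)/L\ge E\min(1,u_\ell/\theta)-o_\eta(1).$$

Take $u_0=1/\eta$ and $D(u)=c/(1+u)^2$. The sums in Lemma 1 and in (4) are Riemann sums, with errors uniform in $\theta$. They become
$$1+o_\eta(1)\ge E\int_0^\infty|D'(u)|\min(1,u/\theta)\,du=E\frac c{1+\theta},$$
$$\frac{\varepsilon^2R^2}M+o_\eta(1)\ge E\int_0^\theta D(u)\,du=c-E\frac c{1+\theta}.$$
Adding them gives (5) with
$$\gamma=\int_0^\infty\frac{u^{\kappa-1}}{(1+u)^2}\,du=\Gamma(\kappa)\Gamma(2-\kappa).$$
Now (6) reads $e_2^2\gtrsim K_pM^{1-1/\kappa}$. $\square$

## IV. Examples

For the $\ell_1$ ball, $K_1=1/\pi^2$. Theorem 2 places the least error between about $0.399\sqrt{L/m}$ and $0.450\sqrt{L/m}$, whereas (1) gives $1.414\sqrt{L/m}$. At equal error our scheme uses $\pi^2\approx9.87$ times fewer measurements, and no scheme can gain more than $4\pi\approx12.57$.

For general $p$, the two bounds on $e_2$ differ by the factor $\Gamma(2-p/2)^{-1/p}$.

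| $p$ | $K_p$ | Upper bound / lower bound on $e_2$ |
|---|---|---|
| $1/2$ | $8.56\cdot10^{-4}$ | $1.184$ |
| $1$ | $0.101$ | $1.128$ |
| $3/2$ | $0.411$ | $1.068$ |

This factor tends to one as $p\to2$. By log-convexity of $\Gamma$, it never exceeds $e^{\Gamma'(2)/2}<1.24$.

Theorem 1 also gives the constant for the heavy hitters problem. Let $a\to0$ with $a=n^{-o(1)}$. Listing all coordinates that hold a fraction $a$ of the $\ell_1$ mass takes $(1+o(1))a^{-1}\ln n$ real measurements. Knowing that the signal is nonnegative does not reduce this number.

These figures are leading-order asymptotics, and our proofs give only slow convergence to them.

## V. Practical reconstruction scheme

Rescale so that $\|\mathbf x\|_p^p\le M$, and put $\beta=1+\eta$. We use $m+2\lceil\eta m\rceil$ rows. Replacing $m$ by $\lfloor(1-3\eta)m\rfloor$ at the end changes the bounds by a factor $1+o_\eta(1)$.

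### A. Measurement process

Draw i.i.d. weights $w_i$ and put $z_i=\sqrt{w_i}\,x_i$. The law of the weights depends on the error criterion.

For the $\ell_2$ error, start from the density
$$\frac{\sin\pi\kappa}\pi\cdot\frac{w^{-\kappa}}{1+w},\qquad w>0 .$$
When $p=1$, $\sqrt w$ is the magnitude of a Cauchy variable. This law satisfies
$$E[(1+w)\mathbf 1\{w\le v\}]=B_\kappa v^{1-\kappa},\qquad B_\kappa=\frac{\sin\pi\kappa}{\pi(1-\kappa)}.$$

For the $\ell_\infty$ error, start from mass $\kappa$ at $w=1$ and density $\kappa(1-\kappa)w^{-1-\kappa}$ on $w>1$. This law satisfies $E[w\mathbf 1\{w\le v\}]\le\kappa v^{1-\kappa}$.

In both cases, condition on $w\le W$ for a constant $W$ with $\Pr(w\le W)\ge1/\beta$. Then round up to the grid $\{\eta\beta^j:j\ge0\}$. The weights now take finitely many positive values, and the two bounds grow by at most $\beta^2$.

Define the received and the original energy below a threshold $\theta$:
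$$\mathcal I(\theta)=\frac1M\sum_iz_i^2\mathbf 1\{z_i^2\le\theta\},\qquad\mathcal E(\theta)=\frac1M\sum_ix_i^2\mathbf 1\{z_i^2\le\theta\}.$$
Put $v=\theta/x_i^2$ in the bounds above and sum over $i$. The summands are independent and bounded, with total mean $O(M)$. By Chebyshev's inequality, for each fixed $\theta$, w.h.p.
$$\mathcal E(\theta)+\mathcal I(\theta)\le\beta^2B_\kappa\theta^{1-\kappa}+o(1)\qquad(\ell_2\text{ weights}),\tag{10}$$
$$\mathcal I(\theta)\le\beta^2\kappa\,\theta^{1-\kappa}+o(1)\qquad(\ell_\infty\text{ weights}).\tag{11}$$

The measurements are $\mathbf{Gz}$, $\mathbf G'\mathbf z$ and $\mathbf G''\mathbf x$. The three matrices are independent and standard Gaussian, with $m$, $\lceil\eta m\rceil$ and $\lceil\eta m\rceil$ rows. Together they form a Gaussian mixture ensemble. From now on we condition on the weights.

### B. Reconstruction via iterative thresholding

*1) Initialization:* We use the following consequence of the CoSaMP theorem [18]. For absolute constants $C_1,C_2$, a Gaussian matrix with $C_1k\ln(en/k)$ rows yields w.h.p. a $k$-sparse estimate of a fixed $\mathbf z$. After $t$ iterations its error is at most $C_2\sigma_k(\mathbf z)+2^{-t}\|\mathbf z\|_2$, where $\sigma_k$ is the best $k$-term $\ell_2$ error. (The measured tail is treated as noise.)

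Apply this to $\mathbf G'$ with $k$ a small multiple of $\eta M$. Since $\sigma_k(\mathbf z)\le k^{1/2-1/p}\|\mathbf z\|_p$, after $O(\log m)$ iterations we have an $O(M)$-sparse $\mathbf z^0$ with $\|\mathbf z-\mathbf z^0\|_2^2=O(M)$. We condition on $\mathbf z^0$ as well.

*2) Iteration:* The decoder draws a standard Gaussian vector $\mathbf g$ and forms $\mathbf y=\mathbf{Gz}+\sigma\mathbf g$ with $\sigma^2=\eta^3M$. This added noise is used in Section V-D. Let $\lambda_t=\eta\beta^{T-t}$, where $T$ is a large constant. Step $t$ computes
$$\mathbf z^{t+1}=\mathcal H_{\lambda_t}\big(\mathbf z^t+\mathbf G^T\mathbf r_t/m\big),\qquad\mathbf r_t=\mathbf y-\mathbf{Gz}^t,$$
where $\mathcal H_\lambda$ zeroes the entries of magnitude at most $\lambda$. The decoder performs steps $t=0,1,\dots,T$ for as long as
$$\|\mathbf r_t\|_2^2\le(1-2\eta)^2\,mM\lambda_t^2.\tag{12}$$
For large $T$, (12) holds w.h.p. at $t=0$. Let $\widehat{\mathbf z}$ be the last iterate, let $\lambda$ be the last threshold used, and put $\theta=(\beta\lambda)^2$. Since $\theta$ takes at most $T+1$ values, (10) and (11) apply to it.

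*3) Analysis:* Write $\mathbf A=[\mathbf G,\mathbf g]$, $\bar{\mathbf z}=(\mathbf z,\sigma)$ and $\Delta=\mathbf A^T\mathbf A/m-\mathbf I$. Let
$$H=\{i:|z_i|>\eta^2\}\cup\operatorname{supp}\mathbf z^0\cup\{n+1\},\qquad V=\operatorname{span}(\bar{\mathbf z})+\mathbb R^H,$$
so that $d=\dim V=O(M)$. Put $f=\lceil M/\sqrt L\rceil$. Let $\|\cdot\|_{(f)}$ be the $\ell_2$ norm of the $f$ entries of largest magnitude.

*Lemma 3:* W.h.p., for all $\mathbf e\in V$ and all $f$-sparse $\mathbf e'$,
$$\|\mathbf{Ae}\|_2=(1+o(1))\sqrt m\,\|\mathbf e\|_2,\qquad\|(\Delta\mathbf e)_H\|_2=o(\|\mathbf e\|_2),\qquad\|\Delta\mathbf e\|_{(f)}\le(1+o(1))\sqrt{f/M}\,\|\mathbf e\|_2,$$
$$\|\mathbf{Ae}'\|_2\le2\sqrt m\,\|\mathbf e'\|_2,\qquad\|\Delta\mathbf e'\|_{(f)}=o(\|\mathbf e'\|_2).$$

*Proof:* For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$, except with probability $2e^{-t^2/2}$ [19]. Note that $\ln\binom{n+1}f\le(1+o(1))fL$ and $M\ll fL\ll m$. A union bound over sets of $2f$ columns proves the claims on $\mathbf e'$.

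Let $\mathbf P$ project onto $V$. The same fact gives $\|\mathbf P\Delta\mathbf P\|=O(L^{-1/2})$. This proves the first two claims on $\mathbf e$, and shows that $\mathbf P\Delta\mathbf e$ is negligible in the third.

Let the columns of $\mathbf Q$ be an orthonormal basis of $\mathbf AV$, determined by $\mathbf{AP}$. Since $\mathbf A(\mathbf I-\mathbf P)$ is independent of $\mathbf{AP}$, we may write
$$(\mathbf I-\mathbf P)\Delta\mathbf e=(\mathbf I-\mathbf P)\,\mathbf F\,\mathbf Q^T\mathbf{Ae}/m$$
with a standard Gaussian $(n+1)\times d$ matrix $\mathbf F$. W.h.p. $\|\mathbf{PF}\|=O(\sqrt M)$. By a union bound, every $f$ rows of $\mathbf F$ have operator norm at most $(1+o(1))\sqrt{2fL}$. As $2L/m=1/M$, the third claim follows. $\square$

*Lemma 4:* W.h.p. the following hold.

(a) The estimate $\widehat{\mathbf z}$ vanishes on a set $U\subseteq\{i:z_i^2\le\theta\}$, and its squared error outside $U$ is $o(M)$.

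(b) Either $\lambda=\eta$ or $\mathcal I(\theta)\ge(1-10\eta)\theta$.

(c) The supports of all iterates have a union $S$ of size $O(M)$.

*Proof:* We show by induction that the part $\mathbf e'$ of $\mathbf z^t$ outside $H$ is $f$-sparse, with norm at most $2\sqrt f\lambda_t$. This is trivial at $t=0$, and it implies (c).

Suppose step $t$ is performed. Pad $\mathbf z^t$ with a zero and write $\bar{\mathbf z}-\mathbf z^t=\mathbf e-\mathbf e'$ with $\mathbf e\in V$. By (12) and Lemma 3, $\|\mathbf e\|_2\le(1-2\eta+o(1))\sqrt M\lambda_t$. The entries being thresholded are $z_i+v_i$, where $\mathbf v=\Delta(\mathbf e-\mathbf e')$. Lemma 3 gives
$$\|\mathbf v\|_{(f)}\le(1-\eta)\sqrt f\,\lambda_t,\qquad\|\mathbf v_H\|_2=o(\sqrt M).\tag{13}$$
For the second bound, the term $\Delta\mathbf e'$ is handled by cutting $H$ into blocks of size $f$.

An index outside $H$ survives only if $|v_i|>(1-\eta)\lambda_t$. Fewer than $f$ indices do so, and their values have norm at most $\sqrt f\lambda_t$. This completes the induction.

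Let $U$ consist of the zeroed indices with $|z_i|\le\beta\lambda_t$. Any other index has error at most $(\beta/\eta)|v_i|$. It also lies in $H$ or among the survivors just counted. So (13) gives (a).

If the decoder stops with $\lambda>\eta$, then (12) fails at threshold $\lambda/\beta$. By (a) and Lemma 3,
$$(1-2\eta)^2\beta^{-4}\theta\le\mathcal I(\theta)+\eta^3+o(1).$$
Since $\eta^3\le\eta\theta$, this gives (b). $\square$

### C. The upper bound in Theorems 2 and 3

Use the $\ell_2$ weights and output $\widehat x_i=\widehat z_i/\sqrt{w_i}$. By Lemma 4(a), $\|\widehat{\mathbf x}-\mathbf x\|_2^2\le M\mathcal E(\theta)+o(M)$.

If $\lambda=\eta$, then (10) gives $\mathcal E(\theta)=o_\eta(1)$. Otherwise (10) and Lemma 4(b) give
$$\mathcal E(\theta)\le\max_{\vartheta>0}\big[\beta^2B_\kappa\vartheta^{1-\kappa}-(1-10\eta)\vartheta\big]+o(1)=K_p+o_\eta(1).$$
Here, at $\eta=0$, the maximum is attained at $\vartheta^\kappa=\sin(\pi\kappa)/\pi$. Undoing the rescaling gives $e_2^2\lesssim K_pM^{1-1/\kappa}$. $\square$

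### D. The upper bounds in Theorem 1

Use the $\ell_\infty$ weights, for which $|z_i|\ge|x_i|$. By (11) and Lemma 4(b),
$$\beta\lambda\le\kappa^{1/p}+o_\eta(1).$$
The assumption $m=n^{o(1)}$ gives $M=e^{o(L)}$. This permits a union bound over $O(M)$ events of probability $e^{-\Omega(L)}$.

*1) No large coordinate is missed:* Fix $t\le T$ and $i\notin\operatorname{supp}\mathbf z^0$ with $|z_i|>\beta\lambda_t$. Let $\mathbf b$ agree with $\bar{\mathbf z}$ at $i$ and $n+1$ and vanish elsewhere. Column $i$ decomposes as
$$\mathbf G_i=\frac{z_i}{\|\mathbf b\|_2^2}\,\mathbf{Ab}+\mathbf h .$$
Here $\mathbf h$ is centered Gaussian with covariance at most $\mathbf I$, and is independent of $\mathbf{Ab}$ and the other columns of $\mathbf G$.

Let $\mathbf r_t^{(i)}$ be the residual obtained when coordinate $i$ is held at zero and the stopping rule is ignored. It depends only on $\mathbf{Ab}$ and the other columns, so it is independent of $\mathbf h$.

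Suppose that step $t$ is performed and $i\notin S$. Then $\mathbf r_t=\mathbf r_t^{(i)}$ and $|\langle\mathbf G_i,\mathbf r_t\rangle|\le m\lambda_t$. On the event of Lemma 3, (13) and $\|\mathbf b\|_2^2\ge\eta^3M$ give
$$\langle\mathbf{Ab},\mathbf r_t\rangle/m=\|\mathbf b\|_2^2+\langle\mathbf b,\mathbf v\rangle=(1+o(1))\|\mathbf b\|_2^2 .$$
Hence $|\langle\mathbf h,\mathbf r_t^{(i)}\rangle|\ge\eta m\lambda_t/2$, while (12) gives $\|\mathbf r_t^{(i)}\|_2^2\le mM\lambda_t^2$. By independence, these two inequalities hold together with probability at most $2e^{-\eta^2L/4}$.

A union bound over $i\in H$ and $t$ shows that w.h.p. $S$ contains every $i$ with $|x_i|>\beta\lambda$. Since $|S|\le m$, undoing the rescaling gives $a^*\lesssim(\kappa/M)^{1/p}=(pL/m)^{1/p}$.

*2) Estimating the values:* Put $x_i^0=z_i^0/\sqrt{w_i}$ and
$$\widetilde{\mathbf x}=\mathbf x^0+\mathbf G''^T\mathbf G''(\mathbf x-\mathbf x^0)/\lceil\eta m\rceil .$$
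Since $\|\mathbf x-\mathbf x^0\|_2^2=O(M)$, Bernstein's inequality gives $\Pr(|\widetilde x_i-x_i|>\eta)\le e^{-\Omega(L)}$ for each $i$. The set $S\cup\{i:|x_i|>\eta\}$ has size $O(M)$ and is independent of $\mathbf G''$. So w.h.p. all its coordinates are estimated within $\eta$.

Output $\widetilde x_i$ on $S$. Elsewhere output $\widetilde x_i$ clipped to $[-\beta\lambda/2,\beta\lambda/2]$. Every coordinate then has error at most $\beta\lambda/2+\eta$. Thus $e_\infty\lesssim\frac12(pL/m)^{1/p}$, and $L\sim\ln n$ completes the proof. $\square$

## VI. Conclusions

Exact measurements of a self-similar compressible signal resolve at most one bit each per octave of amplitude. For coordinatewise recovery on $\ell_p$ balls with $0<p\le2$ and $\ln n\ll m=n^{o(1)}$, randomly scaled Gaussian columns and iterative thresholding meet this limit. For $\ell_2$ recovery with $0<p<2$, the same design with different weights is asymptotically optimal among Gaussian mixture ensembles. Its error is within a factor $1.24$ of that of the best scheme.

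Two questions remain open. One is whether a non-Gaussian matrix can beat $K_p$, which would require missed spikes to consume less capacity than Lemma 2 forces. The other is the $\ell_\infty$ constant when $m$ is a power of $n$.

## References

[1] S. Sarvotham, D. Baron, and R. G. Baraniuk, "Measurements vs. bits: Compressed sensing meets information theory," in *Proc. Allerton Conf.*, 2006.

[2] D. Donoho, "Compressed sensing," *IEEE Trans. Inform. Theory*, vol. 52, 2006.

[3] E. Candès and T. Tao, "Near-optimal signal recovery from random projections: Universal encoding strategies?" *IEEE Trans. Inform. Theory*, vol. 52, 2006.

[4] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, "The Gelfand widths of $\ell_p$-balls for $0<p\le1$," *J. Complexity*, vol. 26, 2010.

[5] M. Charikar, K. Chen, and M. Farach-Colton, "Finding frequent items in data streams," in *Proc. ICALP*, 2002.

[6] G. Cormode and S. Muthukrishnan, "An improved data stream summary: The count-min sketch and its applications," *J. Algorithms*, vol. 55, 2005.

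[7] H. Jowhari, M. Sağlam, and G. Tardos, "Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems," in *Proc. PODS*, 2011.

[8] K. Do Ba, P. Indyk, E. Price, and D. P. Woodruff, "Lower bounds for sparse recovery," in *Proc. SODA*, 2010.

[9] E. Price and D. P. Woodruff, "$(1+\epsilon)$-approximate sparse recovery," in *Proc. FOCS*, 2011.

[10] R. J. Kunsch, E. Novak, and M. Wnuk, "Randomized approximation of summable sequences: Adaptive and non-adaptive," *J. Approx. Theory*, 2024.

[11] D. Donoho, I. Johnstone, A. Maleki, and A. Montanari, "Compressed sensing over $\ell_p$-balls: Minimax mean square error," arXiv:1103.1943, 2011.

[12] Y. Wu and S. Verdú, "Rényi information dimension: Fundamental limits of almost lossless analog compression," *IEEE Trans. Inform. Theory*, vol. 56, 2010.

[13] A. Andoni, R. Krauthgamer, and K. Onak, "Streaming algorithms via precision sampling," in *Proc. FOCS*, 2011.

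[14] A. Joseph and A. R. Barron, "Fast sparse superposition codes have near exponential error probability for $R<C$," *IEEE Trans. Inform. Theory*, vol. 60, 2014.

[15] C. Guo and M. E. Davies, "Sample distortion for compressed imaging," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[16] T. Blumensath and M. E. Davies, "Iterative hard thresholding for compressed sensing," *Appl. Comput. Harmon. Anal.*, vol. 27, 2009.

[17] D. Donoho, A. Javanmard, and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," *IEEE Trans. Inform. Theory*, vol. 59, 2013.

[18] D. Needell and J. A. Tropp, "CoSaMP: Iterative signal recovery from incomplete and inaccurate samples," *Appl. Comput. Harmon. Anal.*, vol. 26, 2009.

[19] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, North-Holland, 2001.
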